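# Learning Simplices and Topic Models with an Unknown Exchangeable Mixing Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many unsupervised learning tasks, each observation is a random convex combination of $N$ unknown vectors. Known efficient methods for recovering these vectors assume a specific family of laws for the weights, or require nearly pure samples or anchor words. We show that symmetry of the weights can replace these assumptions. Let the weights have an arbitrary unknown exchangeable law, and let $v$ be the squared coefficient of variation of one weight. When $N$ exceeds a constant multiple of $(1+1/v)^2$, the vectors can be recovered in time $N^{O(1+1/v)}$, up to one common scale factor that is not identifiable in general. In a topic model, documents of $O(1+1/v)$ words suffice. Both bounds have the right order: documents of $c/v$ words may carry no information on the topic directions, and statistical query algorithms have complexity $N^{\Omega(1/v)}$. The approach originates in over-the-air federated learning, where symmetry is used to avoid estimating unknown channel coefficients.

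## I. INTRODUCTION

Recovering a simplex from random points inside it is a basic problem in unsupervised learning. The vertices may be topics, spectra or cell types, and each sample mixes them with unobserved weights. Frieze, Jerrum and Kannan [1] asked whether this can be done efficiently for uniform samples, and Anderson, Goyal and Rademacher [2] showed that it can. Later work studied sample complexity, noise and scalable estimators (see [3], [4], [5]).

In applications, however, the law of the weights is rarely known. One remedy is to assume a family of laws. Moment methods cover Dirichlet weights [6] and normalized infinitely divisible weights [7], with correction terms that depend on the family. The geometric method of [8] covers symmetric Dirichlet weights, and uses their symmetry to obtain a rescaled copy of the simplex.

Another remedy is to assume extreme data: anchor words [9], samples near every vertex [10], or weights that are sufficiently scattered over the boundary [11]. These conditions can fail for highly mixed data. Arbitrary mixing laws are treated in [12], but the target there is the law itself, and the document length grows with the number of topics. Component analysis without independence is studied in [13], under assumptions on particular moment tensors.

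This leaves open whether a simplex can be learned efficiently when the mixing law is nonparametric and unknown, and no extreme data are available. We settle this question for exchangeable laws.

Our starting point is the FedCOTA algorithm of Oksuz, Molinari, Sprekeler and Raisch [14]. There, a receiver divides a superposition of signals by a superposition of the constant 1. The result is a convex combination whose weights have an unknown law. By symmetry, each weight has mean $1/N$ [14, Lemma 2], so the law never has to be estimated. We carry this argument to higher moments. Symmetry no longer determines their values, but it determines an eigenspace, and positivity of the weights separates that eigenspace from the others.

The contributions are the following:

- For every exchangeable law with $v$ bounded below, we recover the simplex in polynomial time, up to a homothety about its centroid (Theorem 1). The same holds for topic models with documents of constant length. To our knowledge, no such guarantee was known without a distributional family or extreme data.
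- For normalized i.i.d. weights, as in [14], the result covers every fixed nondegenerate law, with no moment condition. The homothety is then identifiable as well (Corollary 1).
- The document length and the exponent of the running time both have the optimal order $1/v$, the latter among statistical query algorithms (Theorems 2 and 3).

Several tools come from earlier work. Extracting components from an eigenspace of a flattened tensor is the approach of [15]. Lifting a simplex to an orthonormal frame appears in [2]. The lower bounds adapt the moment-matching method of [16], [17].

Section II states the problem. Section III gives the algorithm and its analysis. Section IV contains examples and lower bounds, and Section V concludes.

### Notation

Let $n=N-1$ and $V=\{x\in\mathbb R^N:\sum_i x_i=0\}$. The orthogonal projector onto $V$ is $P$, and $p_i=Pe_i$, so that $\langle p_i,p_j\rangle=\delta_{ij}-1/N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

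For tensors, $\mathrm{Sym}$ denotes symmetrization and $\mathrm{tr}$ the contraction of two indices. The orthogonal projector onto symmetric traceless tensors of order $l$ is $\Pi_l$. For a matrix $Q$, the tensor $T[Q]$ is the contraction of $Q$ with the first two indices of $T$. Running times count real arithmetic operations and symmetric eigendecompositions.

## II. PROBLEM DESCRIPTION

### A. Mixtures with Unknown Weights

Let $\theta_1,\dots,\theta_N\in\mathbb R^d$ be unknown, and consider

$$X=\sum_{i=1}^N h_i\theta_i,\qquad h_i\ge0,\qquad \sum_{i=1}^N h_i=1, \tag{1}$$

where the law of $h$ is also unknown. Define

$$\mu=\frac1N\sum_i\theta_i,\qquad z_i=Nh_i-1,\qquad v=\mathbb E z_1^2,\qquad \rho=\sqrt{Nn/v},$$

and let $\Sigma$ be the covariance matrix of $X$.

The vertices can be determined only up to a homothety about $\mu$. Indeed, take $c\in(0,1]$ or $c\in[-1/n,0)$. Replacing $z$ by $cz$ and $\theta_i$ by $\mu+(\theta_i-\mu)/c$ gives a valid model with the same $X$. The objective is therefore to estimate $\mu$ and the vectors $(\theta_i-\mu)/\rho$, up to a permutation and one common sign.

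### B. Observation Models

In the *direct model*, we observe independent copies of $X$. By restricting to the affine hull of the data, we may assume $d=n$. Errors are measured in the affine-invariant norm $|\Sigma^{-1/2}x|$.

In the *topic model*, each $\theta_i$ is a probability vector over $d$ words. For each document, a fresh $X$ is drawn, and $t$ words $x^1,\dots,x^t$ are drawn independently from $X$. Encoding words as standard basis vectors gives

$$\mathbb E[x^1\otimes\cdots\otimes x^k]=\mathbb EX^{\otimes k},\qquad k\le t. \tag{2}$$

Errors are measured in the Euclidean norm.

## III. THE BLIND SIMPLEX LEARNING ALGORITHM

### A. Algorithm

The algorithm whitens the moments and discards their rotation-invariant parts. From the remainder it builds an operator on symmetric matrices, whose leading eigenspace encodes the vertices. Step 6 appends a constant coordinate, which makes the vertices orthogonal.

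**Algorithm 1.** *Input:* symmetric estimates $A_k$ of $\mathbb EX^{\otimes k}$ for $k\le t$, with $A_0=1$.

1. Set $\hat\mu=A_1$ and $\hat\Sigma=A_2-A_1A_1^T$. Let $(\hat U,\hat\Lambda)$ be the $n$ leading eigenpairs of $\hat\Sigma$, and set $\hat W=\hat\Lambda^{-1/2}\hat U^T$.
2. For $k\le t$, compute
$$\hat M_k=\hat W^{\otimes k}\sum_{i=0}^k\binom ki\,\mathrm{Sym}\big(A_i\otimes(-\hat\mu)^{\otimes(k-i)}\big).$$
3. For $l\ge3$, $j\ge 0$ and $l+2j\le t$, compute $\hat T_{l,j}=\Pi_l\,\mathrm{tr}^j\hat M_{l+2j}$. Define a self-adjoint operator $\hat G$ on symmetric $n\times n$ matrices by
$$\langle Q,\hat GQ\rangle=\sum_{l,j}\|\hat T_{l,j}[Q]\|^2.$$
4. Let $E_1,\dots,E_n$ be orthonormal leading eigenvectors of $\hat G$. Project a standard Gaussian symmetric matrix $Z$ onto their span. Rescale the result to obtain $\hat Q$ with $\|\hat Q\|^2=1-2/N$.
5. Let $\hat g$ be a leading unit eigenvector of $-\sum_{b=1}^n(\hat QE_b-E_b\hat Q)^2$.
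6. Compute the $N$ unit eigenvectors of
$$\hat H=\begin{pmatrix}\hat Q&\hat g/\sqrt N\\ \hat g^T/\sqrt N&0\end{pmatrix},$$
with signs chosen to make their last coordinates nonnegative. Let $\hat a_i$ consist of the first $n$ coordinates of the $i$-th eigenvector.
7. Return $\hat\mu$ and $\hat b_i=\hat U\hat\Lambda^{1/2}\hat a_i$ for $i=1,\dots,N$.

### B. Preliminaries

We make three assumptions in this section.

**Assumption 1.** The vectors $\theta_1,\dots,\theta_N$ are affinely independent.

**Assumption 2.** The law of $h$ is invariant under permutations of the coordinates.

**Assumption 3.** A number $v_0\in(0,1]$ with $v\ge v_0$ is given, and $N\ge3t^2$, where $r=\lceil4/v_0\rceil$ and $t=2r+1$.

**Remark 1.** Some lower bound on $v$ is necessary. The uniform law on the inscribed ball of the standard simplex has $v=1/(N+1)$. It is rotation invariant, so it does not determine the directions of the vertices.

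Let $\Gamma_l$ be the Gegenbauer polynomial of degree $l$ for the unit sphere of $V$, normalized by $\Gamma_l(1)=1$. We use four standard facts (see [18], [19]).

- **(H1)** For a unit vector $u$,
$$|x|^l\,\Gamma_l(\langle u,x\rangle/|x|)=\langle\Pi_lu^{\otimes l},x^{\otimes l}\rangle/\|\Pi_lu^{\otimes l}\|^2.$$
For $l\ge1$, this polynomial in $x$ has mean zero on every centered sphere.
- **(H2)** We have $\xi^k=\sum_l c_{kl}\Gamma_l(\xi)$, summed over $0\le l\le k$ with $l\equiv k \pmod 2$. The coefficients are nonnegative and sum to 1. Moreover,
$$c_{2r,0}=\frac{(2r-1)!!}{n(n+2)\cdots(n+2r-2)}.$$
- **(H3)** For $|\xi|\le1$, we have $\Gamma_l(\xi)=\mathbb E\big(\xi+\mathrm i\sqrt{1-\xi^2}\,\zeta\big)^l$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$.
- **(H4)** Let $f=\sum_l f_l$ be the spherical harmonic expansion of $f\in L^2$, and let $O$ be a Haar-distributed orthogonal map of $V$. For unit vectors $\omega,\omega'$,
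$$\mathbb E f(O\omega)f(O\omega')=\sum_l\|f_l\|_{L^2}^2\,\Gamma_l(\langle\omega,\omega'\rangle).$$

For $g\in V$, put $M(g)=P\,\mathrm{diag}(g)P=\sum_i g_ip_ip_i^T$. Expanding the trace gives $\|M(g)\|^2=(1-2/N)|g|^2$. The symmetric matrices on $V$ decompose orthogonally as

$$\mathbb RP\ \oplus\ \mathcal D\ \oplus\ \mathcal W. \tag{3}$$

Here $\mathcal D=\{M(g):g\in V\}$, and $\mathcal W$ consists of the symmetric matrices with zero diagonal and zero row sums. The dimensions are $1$, $n$ and $N(N-3)/2$. Under coordinate permutations, these spaces are the pairwise non-isomorphic irreducible modules indexed by $(N)$, $(N-1,1)$ and $(N-2,2)$ (see [20]).

**Lemma 1.** Let $s=z\sqrt{n/(vN)}$, and define $B:V\to\mathbb R^d$ by $Bx=\rho^{-1}\sum_i x_i(\theta_i-\mu)$. Then $B$ is injective, $\mathbb Es=0$, $\mathbb Ess^T=P$, and

$$X=\mu+Bs,\qquad \theta_i=\mu+\rho Bp_i.$$

In addition, $|s|\le N^2$ and $\rho\le N^2$.

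*Proof.* The coordinates of $z$ are exchangeable and sum to zero. Hence $\mathbb Ez_i=0$, as in [14, Lemma 2]. In the same way, $\mathbb Ez_iz_j=-v/n$ for $i\ne j$, which gives $\mathbb Ess^T=P$. The two identities follow by substitution, and injectivity is Assumption 1. The bounds follow from $|z|^2\le Nn$ and $1/v\le t\le\sqrt N$. ∎

### C. Analysis of the Algorithm

For $l\ge1$, $j\ge0$ and $l+2j\le t$, consider the tensors

$$T_{l,j}=\mathbb E\big[|s|^{2j}\,\Pi_ls^{\otimes l}\big]=\Pi_l\,\mathrm{tr}^j\,\mathbb Es^{\otimes(l+2j)}.$$

They are invariant under coordinate permutations. The only invariant vector in $V$ is zero, and the invariant symmetric matrices on $V$ are the multiples of $P$. Thus $T_{1,j}=0$ and $T_{2,j}=0$. Let $G$ be the operator of Step 3 formed from the tensors $T_{l,j}$.

The first preparatory result shows that nonnegative weights cannot imitate a rotation-invariant law up to order $t$.

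**Lemma 2.** The quantity $\eta=\max_{l,j}\|T_{l,j}\|$ satisfies $\eta\ge1/2$.

*Proof.* Let $u=p_1/|p_1|$, and let $u'\in V$ be a unit vector orthogonal to $u$. The tensor $\mathrm{Re}\,(u+\mathrm iu')^{\otimes l}$ is symmetric and traceless. Its norm is at most $2^{l/2}$, and its inner product with $u^{\otimes l}$ is 1. Hence $\|\Pi_lu^{\otimes l}\|\ge2^{-l/2}$.

Put $w=\langle u,s\rangle=z_1/\sqrt v$. By (H1) and (H2), for $k\le t$,

$$\big|\mathbb Ew^k-c_{k0}\,\mathbb E|s|^k\big|\le2^{k/2}\eta, \tag{4}$$

where $c_{k0}=0$ for odd $k$.

Jensen's inequality gives $\mathbb E|s|^{2r}\ge n^r$. Since $n\ge2r^2$, we have $\prod_{i=0}^{r-1}n/(n+2i)\ge e^{-r^2/n}\ge1/2$. By concavity of the logarithm,

$$\log(2r-1)!!\ge\int_0^r\log(2x)\,dx=r\log(2r/e).$$

Therefore (4) yields

$$\mathbb Ew^{2r}\ge\tfrac12(2r/e)^r-2^r\eta. \tag{5}$$

Now let $L=v_0^{-1/2}\ge1$. Since $h_1\ge0$, we have $w\ge-L$. For every $x\ge-1$, the inequality $x^{2r}\le2+x^{2r+1}$ holds. Applying it to $w/L$ and using (4) with $k=2r+1$ gives

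$$\mathbb Ew^{2r}\le2L^{2r}+2^{r+1/2}\eta. \tag{6}$$

Finally, $r\ge4L^2\ge4$ implies $(2r/e)^r\ge(4/e)^4\,2^rL^{2r}\ge4\cdot2^rL^{2r}$. Combining this with (5) and (6),

$$(1+\sqrt2)\,\eta\ge(2-2^{1-r})L^{2r}\ge15/8.$$

The claim follows. ∎

The tensors $T_{l,j}$ depend on the unknown law. The next result shows that the leading eigenspace of $G$ does not.

**Lemma 3.** The operator $G$ acts as a scalar on each summand of (3). Its eigenvalue on $\mathcal D$ exceeds the other two by at least $1/(2N^2)$.

*Proof.* Fix $T=T_{l,j}$ with $l\ge3$, viewed as an array indexed by $\{1,\dots,N\}^l$. The operator associated with the quadratic form $\|T[Q]\|^2$ commutes with coordinate permutations. By Schur's lemma, it is a scalar on each summand of (3). The scalar on $\mathbb RP$ is zero because $T$ is traceless. Denote the scalars on $\mathcal D$ and $\mathcal W$ by $a$ and $b$.

The trace of the operator is $\|T\|^2$. Since $N-3\ge2t^2$,

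$$b\le\frac{2\|T\|^2}{N(N-3)}\le\frac{\|T\|^2}{t^2N}. \tag{7}$$

To bound $a$ from below, let $\Delta$ be the sum of $T_{i_1\dots i_l}^2$ over all tuples with $i_1=i_2$. The matrices $F_i=p_ip_i^T-P/N$ lie in $\mathcal D$, have norm at most 1, and satisfy $T[F_i]=T_{ii\,\cdots}$. Hence

$$\Delta=\sum_i\|T[F_i]\|^2\le Na. \tag{8}$$

By symmetry of $T$, the tuples containing a repeated index contribute at most $\binom l2\Delta$ to $\|T\|^2$.

By invariance, all entries with distinct indices have a common value $\gamma_0$. All entries with exactly $l-1$ distinct indices have a common value $\gamma_1$. Since $T\in V^{\otimes l}$, its sum over the first index vanishes. Taking the other indices distinct gives

$$(N-l+1)\gamma_0+(l-1)\gamma_1=0.$$

Write $(N)_k=N(N-1)\cdots(N-k+1)$. The tuples with distinct indices contribute

$$(N)_l\,\gamma_0^2=\frac{(l-1)^2}{N-l+1}\,(N)_{l-1}\,\gamma_1^2\le(N)_{l-1}\,\gamma_1^2\le\Delta.$$

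Thus $\|T\|^2\le\big(1+\binom l2\big)\Delta\le t^2\Delta/2$. With (8), this gives $a\ge2\|T\|^2/(t^2N)$, and (7) then gives $a-b\ge\|T\|^2/(t^2N)$.

Summing over $(l,j)$ and applying Lemma 2, the gap is at least $1/(4t^2N)\ge1/(2N^2)$. ∎

**Lemma 4.** Let $g\in V$ be a unit vector, let $Q=M(g)$, and let $E_1,\dots,E_n$ be an orthonormal basis of $\mathcal D$. Then

$$-\sum_b(QE_b-E_bQ)^2=\frac{(N-3)gg^T+P}{N(N-2)}. \tag{9}$$

Moreover, for either sign $\sigma\in\{-1,1\}$, the vectors $o_i=(\sigma p_i,1/\sqrt N)$ form an orthonormal basis of $V\oplus\mathbb R$, and

$$\begin{pmatrix}Q&\sigma g/\sqrt N\\ \sigma g^T/\sqrt N&0\end{pmatrix}=\sum_i g_io_io_i^T. \tag{10}$$

*Proof.* For $f\in V$, we have $M(g)M(f)=P\,\mathrm{diag}(g_if_i)P-gf^T/N$. Consequently,

$$M(g)M(f)-M(f)M(g)=-(gf^T-fg^T)/N.$$

Write $E_b=M(f_b)/\sqrt{1-2/N}$, where the $f_b$ form an orthonormal basis of $V$. Expanding the square gives

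$$\sum_b(gf_b^T-f_bg^T)^2=-(n-2)gg^T-P,$$

which proves (9).

Orthonormality of the $o_i$ follows from $\langle p_i,p_j\rangle=\delta_{ij}-1/N$. Identity (10) follows block by block from $\sum_i g_ip_i=g$ and $\sum_i g_i=0$. ∎

**Lemma 5.** There is an absolute constant $C$ with the following property. Suppose that $|X|\le R$, where $R\ge1$, and that the $n$-th largest eigenvalue of $\Sigma$ is at least $\lambda\in(0,1]$. Put $K=NR/\lambda$. Suppose also that $\|A_k-\mathbb EX^{\otimes k}\|\le\delta\le K^{-Ct}$ for all $k\le t$. Then, with probability at least $0.99$ over $Z$, there are a sign $\sigma$ and a permutation $\pi$ such that

$$\max_i|\hat\mu+\sigma\rho\,\hat b_{\pi(i)}-\theta_i|\le K^{Ct}\delta.$$

*Proof.* Call an error *small* if it is at most $K^{O(t)}\delta$. We use the Davis–Kahan theorem [21] in the following form. If a group of eigenvalues of a symmetric matrix is separated from the rest by $\gamma$, then a symmetric perturbation of norm $e\le\gamma/4$ changes its spectral projector by $O(e/\gamma)$. For $C$ large enough, the condition $e\le\gamma/4$ holds in every application below.

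*Whitening.* The error $\hat\Sigma-\Sigma$ is small, so $\hat W$ has operator norm at most $\sqrt{2/\lambda}$. Since $\Sigma=BB^T$ and $\hat W\hat\Sigma\hat W^T=I$, the matrix $(\hat WB)(\hat WB)^T-I$ is small. By polar decomposition, $\hat WB-U$ is small for some isometry $U:V\to\mathbb R^n$.

Identify $\mathbb R^n$ with $V$ through $U$. This is permitted because Steps 3–6 commute with isometries, and $Z$ is rotation invariant and independent of the data. Lemma 1 and the bound $|s|\le N^2$ now show that $\hat M_k-\mathbb Es^{\otimes k}$ is small.

*The eigenspace.* Each contraction increases norms by at most $\sqrt N$, and $\|T_{l,j}\|\le N^{2t}$. Hence $\hat T_{l,j}-T_{l,j}$ and $\hat G-G$ are small. By Lemma 3, the projector onto the span found in Step 4 differs from the projector onto $\mathcal D$ by a small amount.

*The random matrix.* Project $Z$ onto $\mathcal D$ and rescale as in Step 4. The result is $Q=M(g)$, with $g$ uniform on the unit sphere of $V$. We have $\Pr(|g_i-g_j|\le x)\le\sqrt N\,x$ for $i\ne j$, and $N\ge243$. Therefore, with probability at least $0.99$, all of the following hold:

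- $\|Z\|\le N^2$;
- the projection of $Z$ onto $\mathcal D$ has norm at least 1;
- $\min_{i\ne j}|g_i-g_j|\ge N^{-4}$.

On this event, $\hat Q-Q$ is small.

*The vertices.* The matrix in Step 5 is quadratic in $\hat Q$ and linear in the projector $\sum_b E_b\otimes E_b$. It therefore differs from (9) by a small amount. The leading eigenvector of (9) is $\pm g$, with gap at least $1/(2N)$. So $\hat g-\sigma g$ is small for some sign $\sigma$.

It follows that $\hat H$ differs from (10) by a small amount. The eigenvalues of (10) are separated by $N^{-4}$, and the last coordinate of each $o_i$ is $1/\sqrt N$. Thus $\hat a_{\pi(i)}-\sigma p_i$ is small for some permutation $\pi$.

Finally, $\hat U\hat\Lambda^{1/2}\hat WB=\hat U\hat U^TB$. This differs from $B$ by a small amount, by the Davis–Kahan theorem with gap $\lambda$. Hence $\hat b_{\pi(i)}-\sigma Bp_i$ is small. Multiplying by $\rho\le N^2$ and applying Lemma 1 completes the proof. ∎

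These lemmas give the main result.

**Theorem 1.** Let Assumptions 1–3 hold, so that $t\le8/v_0+3$, and let $\varepsilon\in(0,1)$. Run Algorithm 1 on the empirical moments of $m$ observations, where

- (i) $m=N^{O(t)}/\varepsilon^2$ in the direct model;
- (ii) $m=(N/\lambda)^{O(t)}/\varepsilon^2$ in the topic model with $t$ words per document, and $\lambda$ is the smallest nonzero eigenvalue of $\Sigma$.

Then, with probability at least $0.9$, there are a sign $\sigma$ and a permutation $\pi$ such that, for every $i$, the point $\hat\mu+\sigma\rho\,\hat b_{\pi(i)}$ is within $\varepsilon$ of $\theta_i$ in the norm of Section II-B. The running time is $m\,N^{O(t)}\,\mathrm{poly}(d)$. All implied constants are absolute.

*Proof.* In the direct model, let $A_k$ be the sample mean of $X^{\otimes k}$. An invertible affine map of the data changes the whitened moments only by an isometry, and transforms the output by the same affine map. We may therefore assume $\mu=0$ and $\Sigma=I$. By Lemma 1, we can take $R=N^2$ and $\lambda=1$.

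In the topic model, let $A_k$ be the sample mean of $\mathrm{Sym}(x^1\otimes\cdots\otimes x^k)$. It is unbiased by (2), and we can take $R=1$.

In both cases $\mathbb E\|A_k-\mathbb EX^{\otimes k}\|^2\le R^{2k}/m$. By Markov's inequality, all $t$ errors are at most $\delta=R^t\sqrt{20t/m}$ with probability at least $0.95$. Lemma 5 gives the stated accuracy.

For the running time, apply $\hat W$ to the data vectors before forming tensors of order greater than two. All remaining operations are linear algebra in dimension $N^{O(t)}$. ∎

**Remark 2.** The only quantity left undetermined is the scalar $\sigma\rho$. Knowing $v$ fixes it up to sign, and knowing one vertex fixes it as well.

## IV. EXAMPLES AND LOWER BOUNDS

### A. Normalized Independent Weights

Consider the channel model of [14], in which $h_i=\alpha_i/\sum_j\alpha_j$ and the $\alpha_i$ are positive and i.i.d. Exponential coefficients give the uniform law, gamma coefficients give symmetric Dirichlet laws, and lognormal coefficients give logistic-normal laws.

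As a highly mixed example, let $\alpha_i$ be uniform on $\{1,3\}$. Every weight then lies between $1/(3N)$ and $3/N$, so no sample approaches a facet or a vertex. Nevertheless $v\to1/4$, and Theorem 1 applies for large $N$. The same is true for every nondegenerate law.

**Corollary 1.** Let $h$ be a vector of normalized i.i.d. positive weights, and let Assumption 1 hold.

- (i) For every fixed nondegenerate law of $\alpha_1$, Assumption 3 holds with a constant $v_0$ for all large $N$. Algorithm 1 then runs in polynomial time.
- (ii) Among such models satisfying Assumption 3, the law of $X$ determines the set $\{\theta_1,\dots,\theta_N\}$ exactly.

*Proof.* (i) If $\mathbb E\alpha_1<\infty$, then $z_1\to\alpha_1/\mathbb E\alpha_1-1$ almost surely as $N\to\infty$. Otherwise $z_1\to-1$ almost surely. In both cases, Fatou's lemma gives $\liminf_N v>0$.

(ii) With exact moments, Lemma 5 yields $\mu$ and the vectors $\sigma Bp_i$. These determine the law of

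$$\sqrt{N/n}\;\big\langle\sigma Bp_i,\ \Sigma^{+}(X-\mu)\big\rangle=\sigma z_i/\sqrt v,$$

where $\Sigma^+$ is the pseudoinverse. Let $\kappa\in(1,\infty]$ be the ratio of the essential supremum of $\alpha_1$ to its essential infimum. Then

$$\operatorname{ess\,sup}z_i=\frac{n(\kappa-1)}{\kappa+n},\qquad \operatorname{ess\,inf}z_i=-\frac{n(\kappa-1)}{1+n\kappa},$$

with limiting values when $\kappa=\infty$. The ratio of their absolute values is $(1+n\kappa)/(\kappa+n)$, which exceeds 1 and is strictly increasing in $\kappa$. Comparing the two endpoints of the law of $\sigma z_i/\sqrt v$ therefore determines $\sigma$ and $\kappa$. The length of the range then determines $v$, and hence $\rho$. ∎

Part (ii) is an identifiability statement. We do not claim a rate for estimating $\sigma\rho$.

### B. Document Length

For $\nu\ge2$, the $\nu$-point Gauss–Hermite law is supported in $[-2\sqrt\nu,2\sqrt\nu]$ and matches the standard normal moments up to order $2\nu-1$ (see [22]). Let $\beta_1,\dots,\beta_N$ be i.i.d. with this law, and put $y=P\beta$. Then $y$ is exchangeable and $|y_i|\le4\sqrt\nu$. Its joint moments up to order $2\nu-1$ are those of a standard Gaussian vector in $V$.

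**Theorem 2.** Let $N\ge3$, $0<v\le1/64$ and $\nu=\lfloor1/(32v)\rfloor$. There is an exchangeable law of $h$ with $\mathbb Ez_1^2=v$ for which the topic models

$$\theta_i=(\mathbf 1+Op_i)/N,\qquad O\text{ an orthogonal map of }V,$$

all generate the same law of documents of length at most $2\nu-1$.

*Proof.* Set $z=\sqrt{vN/n}\,y$. Then $\mathbb Ez_1^2=v$ and $|z_i|\le\sqrt{32v\nu}\le1$, so $h=(\mathbf 1+z)/N$ is a valid weight vector. Since $|Op_i|<1$, the $\theta_i$ are probability vectors, and they are affinely independent.

We have $X=\mathbf 1/N+Oz/N^2$. Its moments up to order $2\nu-1$ equal those of a Gaussian vector whose law does not depend on $O$. By (2), these moments determine the law of the documents. ∎

With Theorem 1, this shows that the necessary and sufficient document length is $\Theta(1/v)$ for small $v$ and large $N$.

### C. Computational Complexity

A statistical query algorithm with tolerance $\tau$ accesses $X$ only by submitting measurable functions $f$ with values in $[-1,1]$. In return it receives a number within $\tau$ of $\mathbb Ef(X)$.

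Fix an even integer $J\ge2$ and take $\nu=2J$ in the construction above. Put $q=|y|^2/n$, and let $\omega$ have the law of $y/|y|$ conditioned on $|q-1|\le1/2$.

**Lemma 6.** For all sufficiently large $N$ and every unit vector $u\in V$,

$$\sup_{l\ge1}\big|\mathbb E\,\Gamma_l(\langle\omega,u\rangle)\big|\le C_JN^{-J/2},$$

where $C_J$ depends only on $J$.

*Proof.* The proof is given in the Appendix. ∎

**Theorem 3.** Fix $0<v\le1/256$, and let $J$ be the largest even integer not exceeding $1/(128v)$. For all large $N$, there is an exchangeable law of $h$ with $\mathbb Ez_1^2=v$ and the following property.

Let $\theta_i=Op_i$, with $O$ Haar distributed. Consider any algorithm that makes at most $N^{J/8}$ queries of tolerance $N^{-J/8}$ and returns a unit vector $b\in V$. There is a valid oracle for which

$$\Pr\Big(\max_i|\langle b,\theta_i\rangle|\ge1/2\Big)\to0\qquad\text{as }N\to\infty,$$

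even if the algorithm knows the law of $h$.

*Proof.* Set $z=\sqrt{vN}\,\omega$. By exchangeability, $\mathbb Ez_1^2=v$. Also,

$$|z_i|\le4\sqrt\nu\,\sqrt{2vN/n}\le\sqrt{128Jv}\le1.$$

Hence $h=(\mathbf 1+z)/N$ is valid, and $X=\sqrt{v/N}\,O\omega$.

View a query $f$ as a function on the unit sphere, and let $\bar f$ be its spherical mean. Let $\omega'$ be an independent copy of $\omega$. By (H4) and Lemma 6,

$$\mathbb E_O\big(\mathbb E_\omega f(O\omega)-\bar f\big)^2=\sum_{l\ge1}\|f_l\|_{L^2}^2\,\mathbb E\,\Gamma_l(\langle\omega,\omega'\rangle)\le C_JN^{-J/2}.$$

Let the oracle answer $\bar f$ whenever this is within tolerance, and the true expectation otherwise. Fix the internal randomness of the algorithm, and consider the run in which every answer is the spherical mean. Its queries and its output do not depend on $O$.

By Chebyshev's inequality and a union bound, the actual run differs from this one with probability at most

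$$N^{J/8}\cdot C_JN^{-J/2}\cdot N^{J/4}=C_JN^{-J/8}.$$

For a fixed unit vector $b$, the spherical cap bound gives $\Pr(\max_i|\langle b,Op_i\rangle|\ge1/2)\le2Ne^{-n/8}$. Both probabilities tend to zero. ∎

Here $J\ge1/(256v)$. On this family, Lemma 5 shows that Algorithm 1 needs only the moments of order at most $t$, to accuracy $N^{-O(t)}$. It is thus a statistical query algorithm, and the complexity in this model is $N^{\Theta(1/v)}$.

## V. CONCLUSION

A simplex with exchangeable mixing weights can be learned, up to homothety, without knowing the law of the weights and without extreme data. One scalar, the coefficient of variation of a weight, governs both the required document length and the exponent of the running time. The constants are not optimized, and for known Dirichlet laws the method of [6] remains preferable.

Three questions are left open: topics of unequal popularity, more than $d+1$ vertices, and values of $v$ between $1/N$ and $1/\sqrt N$, which Assumption 3 excludes.

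## VI. APPENDIX: PROOF OF LEMMA 6

Constants denoted by $C_J$ may change from line to line. Let $\mathcal E$ be the event $|q-1|\le1/2$, and let $\bar\beta$ be the average of the $\beta_i$. We have

$$q-1=\frac1n\Big(\sum_i(\beta_i^2-1)+1-N\bar\beta^2\Big).$$

The $\beta_i$ are bounded and independent, with mean 0 and variance 1. Standard moment bounds for such sums give

$$\mathbb E|q-1|^J\le C_JN^{-J/2}. \tag{11}$$

In particular, $\Pr(\mathcal E)\ge1/2$ for large $N$. Note also that $0\le q\le C_J$ always, and that $|\Gamma_l|\le1$ on $[-1,1]$ by (H3).

First let $1\le l\le J$. Put $H(y)=|y|^l\,\Gamma_l(\langle y,u\rangle/|y|)$, and let $\phi$ be the Taylor polynomial of degree $J-1$ of $q^{-l/2}$ at $q=1$. The product $H(y)\phi(q)$ is a polynomial in $y$ of degree at most $3J-2\le2\nu-1$. Its expectation therefore equals its Gaussian expectation, which is zero by (H1). Furthermore,

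$$\Big|\mathbf 1_{\mathcal E}\,\Gamma_l(\langle y,u\rangle/|y|)-n^{-l/2}H(y)\phi(q)\Big|\le C_J|q-1|^J.$$

On $\mathcal E$, this follows from Taylor's theorem and $|n^{-l/2}H(y)|\le q^{l/2}$. Outside $\mathcal E$, the left side is at most $C_J$ and $|q-1|>1/2$. Taking expectations, using (11) and dividing by $\Pr(\mathcal E)$ proves the claim for these $l$.

Now let $l>J$. The complex number in (H3) has squared modulus at most $\min\{1,\xi^2+\zeta^2\}$. Hence

$$|\Gamma_l(\xi)|\le\mathbb E(\xi^2+\zeta^2)^{J/2}\le2^{J/2}\big(\xi^J+\mathbb E\zeta^J\big).$$

We have $\mathbb E\zeta^J\le C_JN^{-J/2}$. Since $|y|^2\ge n/2$ on $\mathcal E$, moment matching gives

$$\mathbb E\langle\omega,u\rangle^J\le2\,(2/n)^{J/2}\,\mathbb E\langle y,u\rangle^J=2\,(2/n)^{J/2}(J-1)!!.$$

These bounds do not depend on $l$, which completes the proof. ∎
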